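# A Short Proof of the Complexity Estimates for Long-Step Path-Following with Nonlinear Objective Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof, with smaller constants, of the complexity estimates of Faybusovich and Zhou for their long-step path-following algorithm. The algorithm starts from an approximately centered point and minimizes a convex function, compatible with the barrier $-\ln\det x$, over a bounded affine section of a symmetric cone. The whole analysis of the central path is replaced by one convexity inequality. In the total count the number of outer iterations is rounded up; the unrounded bound is proved for a version with a capped penalty parameter.

**Keywords** Symmetric programming · Nonlinear objective functions · Interior-point methods

## 1 Introduction

This paper concerns the algorithm of Faybusovich and Zhou [6] for minimizing a convex function $f$ over a bounded affine section of a symmetric cone of rank $r$. The function $f$ is assumed to be compatible with the barrier $B(x)=-\ln\det x$. The algorithm multiplies a parameter $\beta$ by $1+\theta$ and applies damped Newton steps to $F_\beta=\beta f+B$ until the Newton decrement is at most $1/3$. The main result of [6] (Theorems 5.1–5.3 there) says that, from a point with such a decrement for $\beta=\beta_0$, accuracy $\epsilon$ is reached within $\lceil L\rceil$ updates of $\beta$, each costing at most $M(\theta)$ Newton steps, where

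$$
L=\frac{\ln\big(4r/(\epsilon\beta_0)\big)}{\ln(1+\theta)},\qquad M(\theta)=\frac{22}{3}+22\theta\Big(\frac52\sqrt r+\frac{\theta r}{1+\theta}\Big). \tag{1}
$$

We prove this result for all $\theta>0$ under the same assumptions. The difficulty is to show that a point which nearly minimizes $F_\beta$ is not too bad for $F_{(1+\theta)\beta}$. We do so by evaluating $F_\beta$ at a single point of the segment joining the given point to a competitor, and applying convexity to $f$ and to $B$ *with different weights*. The resulting inequality bounds the cost of an update. Its limit as $\theta\to\infty$ gives the accuracy estimate.

Section 2 lists the facts about the barrier that we need, and Section 3 derives two standard properties of the Newton decrement. Section 4 contains the inequality just described. The complexity estimates follow in Section 5. Only the basic Jordan-algebraic facts in Section 2 are quoted without proof.

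The proof in [6] follows the scheme of [3,5]. It shows that the minimizer $x(\beta)$ of $F_\beta$ is differentiable in $\beta$, integrates a differential inequality along this central path, proves quadratic convergence of Newton's method, and sums two series along an infinite Newton sequence. A shorter route is known. One first bounds the gap at the exact minimizer $x(\beta)$ by duality, as in [1, Section 11.5], and then accounts for the distance from the iterate to $x(\beta)$; see [8, Chapter 3] and [9, Section 2.4]. Zhang [10, Proposition 4.3] has recently proved the accuracy estimate in this way for a compatible cubic objective. That route needs the existence of $x(\beta)$, its optimality condition, an estimate of its distance from the iterate, and the bound $\sqrt r$ on the local norm of $\nabla B$. None of these is used here.

Comparison with a point shifted along a segment is a familiar way to handle a logarithmic barrier. The closest use known to us is in the analysis of mirror descent, for which see De Marchi, Malitsky and Taylor [2, Section 3.2] and the references given there. The contribution of this paper is the use of two different weights to pass from one value of $\beta$ to the next. The material of Sections 2 and 3, and the counting of steps by the decrease of $F_\beta$, are classical [1,7,8].

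## 2 Jordan-algebraic facts

Let $V$ be a Euclidean Jordan algebra of rank $r$ with identity $e$. Let $\Omega$ be the interior of its cone of squares and $P$ its quadratic representation. We use two facts from [4, Chapter III].

* Each $v\in V$ has $r$ real eigenvalues $\lambda_j$, which all vanish only for $v=0$ and are all positive exactly when $v\in\Omega$. Their product is $\det v$, a homogeneous polynomial of degree $r$. The eigenvalues of $e+tv$ are $1+t\lambda_j$.
* For $x\in\Omega$, the map $P(x^{1/2})$ is a linear automorphism of $\Omega$ taking $e$ to $x$, and $\det(P(x^{1/2})v)=\det x\cdot\det v$.

**Proposition 2.1** *Let $B(x)=-\ln\det x$. For $x\in\Omega$ and $\xi\in V\setminus\{0\}$:*

(i) *$D^2B(x)(\xi,\xi)>0$ and $|D^3B(x)(\xi,\xi,\xi)|\le2[D^2B(x)(\xi,\xi)]^{3/2}$;*

(ii) *if $D^2B(x)(\xi,\xi)<1$, then $x+\xi\in\Omega$;*

(iii) *$B(sx)=B(x)-r\ln s$ for $s>0$.*

*Proof.* Write $\xi=P(x^{1/2})v$ and let $\lambda_j$ be the eigenvalues of $v$. Then $x+t\xi\in\Omega$ exactly when all $1+t\lambda_j$ are positive, and in that case $B(x+t\xi)=B(x)-\sum_j\ln(1+t\lambda_j)$. The second and third derivatives at $t=0$ are $\sum_j\lambda_j^2$ and $-2\sum_j\lambda_j^3$, which gives (i) and (ii). Part (iii) is the homogeneity of $\det$. □

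## 3 Properties of the Newton decrement

Let $X$ be a vector subspace of $V$, let $a\in V$, and suppose that $\mathcal F=(a+X)\cap\Omega$ is nonempty and bounded. The problem is

$$
f(x)\to\min,\qquad x\in(a+X)\cap\overline\Omega, \tag{2}
$$

and $x^*$ denotes an optimal solution. As in [6], $f$ is convex and continuous on $\overline\Omega$, belongs to $C^3(\Omega)$, and is compatible with $B$:

$$
|D^3f(x)(\xi,\xi,\xi)|\le2D^2f(x)(\xi,\xi)\,[D^2B(x)(\xi,\xi)]^{1/2},\qquad x\in\Omega,\ \xi\in V. \tag{3}
$$

Fix $\beta>0$ and $x\in\mathcal F$. Put $F_\beta=\beta f+B$ and $\|\xi\|_x=[D^2F_\beta(x)(\xi,\xi)]^{1/2}$, which is a Euclidean norm on $V$. The Newton direction $p=p_\beta(x)\in X$ and the Newton decrement are defined by

$$
DF_\beta(x)\xi=-D^2F_\beta(x)(p,\xi)\quad\text{for all }\xi\in X,\qquad\delta_\beta(x)=\|p\|_x .
$$

By the Cauchy–Schwarz inequality,

$$
DF_\beta(x)\xi\ge-\delta_\beta(x)\|\xi\|_x,\quad\xi\in X,\qquad\text{with equality for }\xi=p. \tag{4}
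$$

**Lemma 3.1** *Let $\|\xi\|_x=1$. The function $g(t)=F_\beta(x+t\xi)$ is defined for $0\le t<1$, and*

$$
t-\ln(1+t)\ \le\ g(t)-g(0)-tg'(0)\ \le\ -t-\ln(1-t). \tag{5}
$$

*The right inequality holds for $0\le t<1$, and the left one for all $t\ge0$ with $x+t\xi\in\Omega$.*

*Proof.* Since $D^2B(x)(\xi,\xi)\le1$, the first claim follows from Proposition 2.1(ii). Write $g''=u+v$, where $u\ge0$ comes from $\beta f$ and $v>0$ from $B$. By (3) and Proposition 2.1(i),

$$
|g'''|\le2u\sqrt v+2v^{3/2}\le2(g'')^{3/2}.
$$

Thus $(g'')^{-1/2}$ is $1$-Lipschitz. It equals $1$ at $t=0$, so $g''(t)\ge(1+t)^{-2}$, and $g''(t)\le(1-t)^{-2}$ when $t<1$. Integrate twice. □

**Proposition 3.1** *If $\delta=\delta_\beta(x)\ge1/3$, then $x^+=x+p_\beta(x)/(1+\delta)$ lies in $\mathcal F$, and $F_\beta(x)-F_\beta(x^+)>1/22$.*

*Proof.* Apply Lemma 3.1 with $\xi=p_\beta(x)/\delta$ and $t=\delta/(1+\delta)$. By (4), $g'(0)=-\delta$, so the right inequality in (5) gives

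$$
F_\beta(x)-F_\beta(x^+)\ge(1+\delta)t+\ln(1-t)=\delta-\ln(1+\delta)\ge\tfrac13-\ln\tfrac43>\tfrac1{22}.\qquad\square
$$

**Proposition 3.2** *If $\delta_\beta(x)\le1/3$, then $F_\beta(x)\le F_\beta(w)+1/9$ for all $w\in\mathcal F$.*

*Proof.* For $w\ne x$ write $w=x+t\xi$ with $t>0$, $\xi\in X$ and $\|\xi\|_x=1$. By (4), $g'(0)\ge-1/3$, so the left inequality in (5) gives

$$
F_\beta(w)-F_\beta(x)\ge\tfrac23t-\ln(1+t)\ge\tfrac13-\ln\tfrac32>-\tfrac19 .
$$

The minimum over $t$ is attained at $t=1/2$. □

## 4 Properties of the barrier family

The next proposition is the heart of the proof. It uses only the convexity of $f$ and $B$ and the homogeneity in Proposition 2.1(iii).

**Proposition 4.1** *Let $\beta,c>0$, and let $x\in\mathcal F$ satisfy $F_\beta(x)\le F_\beta(w)+c$ for all $w\in\mathcal F$. Then for $\theta>0$, $\beta'=(1+\theta)\beta$ and all $y\in\mathcal F$,*

$$
F_{\beta'}(x)-F_{\beta'}(y)\le(1+\theta)c+2\theta\sqrt{cr}+\frac{\theta^2r}{1+\theta}. \tag{6}
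$$

*Proof.* Let $0<\alpha<1$ and $q=\alpha/(1+\theta)$, so that $\alpha\beta=q\beta'$. We write one point of $\mathcal F$ as a convex combination of points of $\Omega$ in two ways:

$$
w=(1-\alpha)x+\alpha y=(1-q)\Big(\frac{1-\alpha}{1-q}\,x\Big)+q\Big(\frac{\alpha}{q}\,y\Big).
$$

Apply the convexity of $f$ to the first expression, and the convexity and homogeneity of $B$ to the second:

$$
\beta f(w)\le\beta f(x)+q\beta'\big(f(y)-f(x)\big), \tag{7}
$$

$$
B(w)\le B(x)+q\big(B(y)-B(x)\big)+rK,\qquad K=(1-q)\ln\frac{1-q}{1-\alpha}+q\ln\frac q\alpha . \tag{8}
$$

Adding these and using the hypothesis on $x$, we get

$$
-c\le F_\beta(w)-F_\beta(x)\le q\big(F_{\beta'}(y)-F_{\beta'}(x)\big)+rK .
$$

Since $\ln s\le s-1$ and $\alpha-q=\theta q$,

$$
K\le(\alpha-q)\Big(\frac{1-q}{1-\alpha}-\frac q\alpha\Big)=\frac{(\alpha-q)^2}{\alpha(1-\alpha)}=\frac{q\,\theta^2}{(1+\theta)(1-\alpha)} .
$$

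Therefore

$$
F_{\beta'}(x)-F_{\beta'}(y)\le\frac{c+rK}{q}\le\frac{A}{\alpha}+\frac{C}{1-\alpha},\qquad A=(1+\theta)c,\quad C=\frac{\theta^2r}{1+\theta}.
$$

For $\alpha=\sqrt A/(\sqrt A+\sqrt C)$ the last bound equals $A+2\sqrt{AC}+C$, which is (6). □

**Corollary 4.1** *For $\beta$, $c$ and $x$ as in Proposition 4.1,*

$$
f(x)-f(x^*)\le\frac{(\sqrt c+\sqrt r)^2}{\beta}.
$$

*Proof.* Fix $y\in\mathcal F$, divide (6) by $1+\theta$, and let $\theta\to\infty$. This gives $\beta(f(x)-f(y))\le c+2\sqrt{cr}+r$. Now let $y$ tend to $x^*$ along the segment from $x$ to $x^*$. □

## 5 Complexity estimates

The algorithm of [6] is as follows. Its data are $\theta>0$, $\beta_0>0$ and a point $x^{(0)}\in\mathcal F$ with $\delta_{\beta_0}(x^{(0)})\le1/3$. An *outer iteration* sets $\beta_{i+1}=(1+\theta)\beta_i$ and, starting from $x=x^{(i)}$, repeats the *inner iteration*

$$
x\leftarrow x+\frac{p_{\beta_{i+1}}(x)}{1+\delta_{\beta_{i+1}}(x)} \tag{9}
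$$

as long as $\delta_{\beta_{i+1}}(x)>1/3$. The point reached is $x^{(i+1)}$. By Proposition 3.1 all iterates lie in $\mathcal F$. By Proposition 3.2, the results of Section 4 apply to each $x^{(i)}$ with $\beta=\beta_i$ and $c=1/9$.

The three theorems below are numbered as in [6]. They assume the hypotheses of Section 3, and $L$ and $M(\theta)$ are given by (1).

**Theorem 5.1** *For every $i$,*

$$
f(x^{(i)})-f(x^*)\le\frac{(\sqrt r+1/3)^2}{\beta_i}\le\frac{2r}{\beta_i}. \tag{10}
$$

*In particular, if $\epsilon>0$ and $i\ge L$, then $f(x^{(i)})-f(x^*)\le\epsilon$.*

*Proof.* The first inequality is Corollary 4.1, and the second holds because $r\ge1$. The condition $i\ge L$ means $\beta_i\ge4r/\epsilon$. □

**Theorem 5.2** *Every outer iteration terminates, and the number $N$ of its inner iterations satisfies*

$$
N\le22\Big(\frac{1+\theta}{9}+\frac23\theta\sqrt r+\frac{\theta^2r}{1+\theta}\Big)\le M(\theta).
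$$

*Proof.* Let $y\in\mathcal F$ be the point reached from $x^{(i)}$ after any number $N$ of steps (9). Propositions 3.1 and 4.1 give

$$
\frac N{22}\le F_{\beta_{i+1}}(x^{(i)})-F_{\beta_{i+1}}(y)\le\frac{1+\theta}{9}+\frac23\theta\sqrt r+\frac{\theta^2r}{1+\theta}.
$$

The comparison with $M(\theta)$ follows from $\frac19\le\frac13$ and $\frac19+\frac23\sqrt r\le\frac52\sqrt r$. □

**Theorem 5.3** *Let $0<\epsilon\le4r/\beta_0$. If the algorithm is stopped as soon as $\beta_i\ge4r/\epsilon$, it returns a point $x\in\mathcal F$ with $f(x)-f(x^*)\le\epsilon$ after at most*

$$
\left\lceil\frac{\ln\big(4r/(\epsilon\beta_0)\big)}{\ln(1+\theta)}\right\rceil\left(\frac{22}{3}+22\theta\Big(\frac52\sqrt r+\frac{\theta r}{1+\theta}\Big)\right)
$$

*Newton iterations.*

*Proof.* There are $\lceil L\rceil$ outer iterations. Apply Theorems 5.1 and 5.2. □

**Remark 5.1** In [6] the total is printed as $LM(\theta)$, with the rounding left implicit. Under the stopping rule above the rounding is necessary: as $\epsilon\uparrow4r/\beta_0$ we have $L\downarrow0$, while the first outer iteration is still carried out and does not depend on $\epsilon$.

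The bound $LM(\theta)$ holds literally if one sets $\beta_{i+1}=\min\{(1+\theta)\beta_i,\,2r/\epsilon\}$ and stops as soon as $\beta_i\ge2r/\epsilon$. The output then has accuracy $\epsilon$ by (10). If $\beta_0\ge2r/\epsilon$, no step is taken. Otherwise write $2r/(\epsilon\beta_0)=(1+\theta)^{k+s}$, with $k\ge0$ an integer and $0<s\le1$. There are $k$ full updates, followed by one with factor $(1+\theta)^s\le1+s\theta$. By Theorem 5.2 the last one costs at most $M(s\theta)\le\frac{22}3+sM(\theta)$ steps, so the total is at most $(k+s)M(\theta)+\frac{22}{3}$. This is less than $LM(\theta)$, because

$$
(L-k-s)M(\theta)=\frac{\ln2}{\ln(1+\theta)}\,M(\theta)\ge\frac{\ln2}{\theta}\cdot55\theta>\frac{22}3 .
$$

## 6 Concluding remarks

The proof keeps the two hypotheses on $f$ apart. Compatibility enters only through the one-variable estimate (5), and the change of parameter needs only convexity. Boundedness of $\mathcal F$ serves only to guarantee that $x^*$ exists. The estimates remain valid if (9) is replaced by any feasible step that decreases $F_{\beta_{i+1}}$ at least as much, such as an exact line search.

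Proposition 4.1 is not tied to cones. It holds for a convex $f$ on any open convex set on which $e^{-B/r}$ is concave, as it is for every self-concordant barrier with parameter $r$ [7, Section 4.2]. Indeed, in that case

$$
e^{-B(w)/r}\ge(1-q)\,\frac{1-\alpha}{1-q}\,e^{-B(x)/r}+q\,\frac\alpha q\,e^{-B(y)/r},
$$

and (8) follows from the concavity of the logarithm.
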